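# Certifiable Before Estimable: The Number of Events Needed to Certify Rare-Event Threshold Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rare-event risk model can be estimable long before its threshold decisions are certifiable. We ask whether this order can be reversed, and answer by finding how many events the best sequential procedure needs for whole-population certification. Consider logistic regression with $p$ Gaussian covariates, slope norm at most $b$, and prevalence about $e^{-L}$, where $p\to\infty$ and $L/\log p\to\infty$. For family-wise error $\alpha$ and certification probability $\Phi(y-z_{1-\alpha})$, the necessary and sufficient number of events is, to first order, the root $k$ of

$$\frac kp+\frac1{b^2+y\sqrt{2p}/k}=\frac p{L^2},$$

rounded up, until $L$ passes $p/2$ and no event is needed. The requirement falls from order $p$ to order $\sqrt p$ as $L$ crosses $b\sqrt p$, and one event suffices when $L\gg p^{3/4}$. The maximum likelihood estimate needs $p/(2L)$ events, so certification can come first. If validity must hold conditionally on the observed covariates, the requirement becomes the larger of the same root and $p/(2L)-1$. Both limits are attained by bands with finite-sample simultaneous coverage.

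## 1 Introduction

A cohort followed for a rare outcome supplies many non-events and few events. Foo and Chang [12] proposed monitoring such a cohort until a simultaneous band resolves enough of the decisions made at a clinical risk threshold. Their experiments show that a logistic fit can look stable well before its referral decisions are certified. They also show that their whole-population rule, which must resolve all but a small fraction of the target population, can stop after about a dozen events. This suggests the converse question: *how few events can support valid certification, and can it happen before the model is estimable at all?*

Related questions have separate literatures. The rule of three bounds a single risk after a run without events [14], and Chang [8] discusses such runs alongside logistic separation. Under extreme imbalance, the logistic fit depends on the cases only through their mean [16], and its precision is governed by the event count [21]. Separation determines whether the maximum likelihood estimate exists [1]. The resulting phase transition is known for a fixed intercept [7], and likelihood methods have also been studied in finite samples [9,10]. Simultaneous bands give confidence sets for regression level sets [20]. For a high-dimensional normal mean, shrinkage gives small confidence balls [19,3], but honesty limits their radius to at least order $p^{1/4}$ times the noise level [15,2,18].

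These results do not determine the event requirement. A certification procedure need not report a fit or a confidence ball, and it may exploit a very large number of non-events. Moreover, the normal-mean approximation fails at slopes that nearly separate the observed sample. A procedure that is valid for the observed design must account for those slopes.

We determine the requirement, including its leading constant, over all randomized sequential procedures and under two notions of validity. When the covariate law is known, a closed-form band can certify almost everyone while the data are still completely separated. When validity must hold for every design, we show that separation is the only additional obstacle. The shrinkage factor, the chi-square argument behind $p^{1/4}$, and conditioning on matched sets [6] are established ideas. The contribution is the matching upper and lower bounds for certification, which we have not found in earlier work.

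Section 2 defines the problem, constructs the bands, and states the results. Section 3 evaluates the requirement across rarity regimes, and Section 4 discusses its scope. Appendix A proves the theorems.

## 2 Methodology

### 2.1 Model, decision, and certification

Observations $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$ accrue independently, with

$$\Pr(Y_i=1\mid X_i=x)=f_\theta(x)=\operatorname{expit}(\gamma+\beta^\top x),\qquad \theta=(\gamma,\beta).$$

The target distribution is $Q=N(0,I_p)$. Unless a fixed design is specified, the $X_i$ also have law $Q$. Any known nonsingular Gaussian law reduces to this case.

Let $S_j$ be the index of the $j$th event, and call $\xi_j=X_{S_j}$ the $j$th *case*. Fix a threshold $\tau\in(0,1)$, an ambiguity tolerance $\varepsilon\in(0,1)$, and a level $\alpha\in(0,1/2)$. Write $c_\tau=\operatorname{logit}\tau$, $z=\Phi^{-1}(1-\alpha)$, and $\bar\Phi=1-\Phi$.

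**Definition 1 (Certification and validity).** A *procedure* consists of a possibly randomized stopping time $T$ and, on $\{T<\infty\}$, disjoint sets $\mathcal C^-,\mathcal C^+\subseteq\mathbb R^p$ determined at time $T$, with

$$Q(\mathcal C^-\cup\mathcal C^+)\ge1-\varepsilon .$$

It *errs* if it stops and either $f_\theta\ge\tau$ somewhere on $\mathcal C^-$ or $f_\theta<\tau$ somewhere on $\mathcal C^+$. The sets and events involved are assumed measurable. The procedure is

- *marginally valid* if it errs with probability at most $\alpha$ for every $\theta\in\mathbb R^{p+1}$ when $X_i\sim Q$;
- *design-conditionally valid* if this holds for every $\theta$ and every fixed sequence of covariates.

Performance is assessed on

$$\Theta(L,b)=\{\theta:\ \|\beta\|\le b,\ \gamma+\|\beta\|^2/2=-L\}.$$

On this set the mean odds equal $e^{-L}$, so the prevalence is asymptotic to $e^{-L}$. The best probability of certifying with at most $k$ events is

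$$\Pi_{\rm M}(k)=\sup_{\text{marginally valid}}\ \inf_{\theta\in\Theta(L,b)}\Pr{}_\theta(T<S_{k+1}).$$

Define $\Pi_{\rm C}(k)$ in the same way for design-conditional validity. Both functions are nondecreasing, and $\alpha\le\Pi_{\rm C}\le\Pi_{\rm M}$. The first inequality holds because a procedure may guess with probability $\alpha$. Validity is required at every slope, so a procedure may not assume $\|\beta\|\le b$.

An upper confidence band $U$ yields a procedure: certify $\mathcal C^-=\{U<\tau\}$ and $\mathcal C^+=\emptyset$ if $Q(U<\tau)\ge1-\varepsilon$, and otherwise do not stop.

### 2.2 Constructing the band from the case mean

Our first band fits no model. It rests on an inequality that bounds the whole risk function by the prevalence and the mean of the cases.

**Lemma 1 (Risk envelope).** Let $F:\mathbb R\to(0,1]$ be nondecreasing and log-concave. Put $\pi=\int F\phi$, let $W$ have density $F\phi/\pi$, and let $r=\mathrm EW$. Then

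$$F(w)\le2\pi e^{rw}\qquad\text{for every }w .$$

*Proof.* We average a tangent inequality, a device familiar from bounds on log-concave densities [13]. For $g=\log F$, concavity gives $g(w)\le g(W)+g'(W)(w-W)$. Gaussian integration by parts gives $\mathrm Eg'(W)=r$ and $\mathrm E\{Wg'(W)\}=\mathrm EW^2-1$. Hence

$$g(w)\le\log\pi+rw+\{\mathrm{KL}-\mathrm EW^2+1\},$$

where $\mathrm{KL}$ is the Kullback–Leibler divergence of the law of $W$ from $N(0,1)$.

The term in braces is convex in that law. Since $F$ is nondecreasing, the law is a mixture of standard normal laws conditioned on $(t,\infty)$, with $-\infty\le t<\infty$. For such a component the term is $0$ if $t=-\infty$. Otherwise it is $-\log\bar\Phi(t)-t\rho(t)$, where $\rho=\phi/\bar\Phi$. This has derivative $-t\rho'(t)$, and $\rho'>0$, so its maximum is $\log2$. ∎

Let $p\ge5$, and put

$$\delta=\alpha/p,\qquad a=\{2\log(2p^4/\alpha)\}^{1/2}.$$

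Let $q_-$ and $q_+$ be the $(\alpha-4\delta)$- and $(1-\delta)$-quantiles of $\chi^2_{p-1}$. For $r\ge0$ and a unit vector $u$, say that $m\ge1$ vectors with mean $\bar x$ *fit* $(r,u)$ if

$$\sqrt m\,|u^\top\bar x-r|\le a,\qquad q_-\le m\{\|\bar x\|^2-(u^\top\bar x)^2\}\le q_+ .\tag{1}$$

Define

$$B_m(D)=\frac1{\sqrt m}\left\{a+\left(\frac{q_+D^2}{D^2+q_-}\right)^{1/2}\right\}.$$

**Lemma 2.** If (1) holds and $D=(m\|\bar x\|^2-q_-)^{1/2}$, then $r\le(D+a)/\sqrt m$ and

$$r\,u^\top x\le|\bar x^\top x|+B_m(D)\|x\|\qquad\text{for every }x .$$

*Proof.* Put $Z=\sqrt m\,\bar x$ and $w=u^\top Z$. Then $w^2\le D^2$ and $|\sqrt m\,r-w|\le a$, which gives the first claim. The projection of $wu$ on $Z$ is $(w^2/\|Z\|^2)Z$. Its orthogonal remainder has squared length

$$\frac{w^2(\|Z\|^2-w^2)}{\|Z\|^2}\le \frac{q_+D^2}{D^2+q_-}.$$

Take inner products with $x$. ∎

At the $k$th event, let $\bar\xi$ be the mean of the cases and $D^2=(k\|\bar\xi\|^2-q_-)_+$. The *case-mean band* is

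$$U_k(x)=\frac{2\log(1/\delta)}{S_1-1}\exp\bigl\{|\bar\xi^\top x|+B_k(D)\|x\|\bigr\},\tag{2}$$

with $U_k=\infty$ if $S_1=1$.

**Proposition 1 (Finite-sample marginal validity).** Suppose $X_i\sim Q$ and the risk is $F(u^\top x)$, for any unit vector $u$ and any $F$ as in Lemma 1. With probability at least $1-\alpha$, the risk is at most $U_k(x)$ for every $x$.

*Proof.* The cases are independent. Their components along $u$ are copies of $W$, and their orthogonal components are standard normal. We have

$$\mathrm Ee^{sW}=e^{s^2/2}\pi^{-1}\int F(w+s)\phi(w)\,dw .$$

The integral is log-concave in $s$, because marginals of log-concave functions are log-concave [17]. Thus $\mathrm Ee^{s(W-r)}\le e^{s^2/2}$, and the cases fail to fit $(r,u)$ with probability at most $2e^{-a^2/2}+\alpha-3\delta\le\alpha-2\delta$. Since $S_1$ is geometric, $\pi(S_1-1)>\log(1/\delta)$ has probability at most $\delta$. Lemmas 1 and 2 finish the proof. ∎

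**Remark 1 (Unknown link).** Proposition 1 covers the logit, probit, and complementary log-log links, and the link need not be known.

### 2.3 Zero-event baseline and design-conditional certification

For $n<S_1$, define

$$\mathcal Z_n=\Bigl\{\theta:\sum_{i\le n}f_\theta(X_i)\le\log(1/\delta)\Bigr\},\qquad U^0_n(x)=\sup_{\theta\in\mathcal Z_n}f_\theta(x).\tag{3}$$

This is a rule of three with covariates. On any fixed design, the true parameter lies in $\mathcal Z_n$ for all $n<S_1$ with probability at least $1-\delta$. Indeed, exclusion requires that no event occur by the first time the sum exceeds $\log(1/\delta)$.

To use the cases on a fixed design, we condition on the event counts in short blocks. A candidate slope may assign very high risk to a few observed profiles. We set those profiles aside and apply (1) to the remaining cases.

**Algorithm 1 (Design-conditional band after $k\ge1$ events).**

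1. Use looks $n_0=0$, $n_1=1$, and $n_{j+1}=n_j+\lceil n_j/p^6\rceil$ for $j\ge1$. Call each $(n_j,n_{j+1}]$ a block. Wait for the first look with at least $k$ events.
2. Let $h$ be the size of the first block containing an event, and put $\ell=\log h-12\log p$. If some block contains two or more events, or if $\ell\le a^2$, return no certification. Otherwise put $r_0=\sqrt{2\ell}-a$.
3. Test each $\beta=ru$, where $r=\|\beta\|$ and $u$ is a fixed unit vector if $r=0$.
   - If $r\le r_0$, call $x$ *light* when $\beta^\top x-r^2/2<\ell$, and *heavy* otherwise. Reject if there are light cases and they do not fit $(r,u)$.
   - If $r>r_0$, reject if some case has $u^\top\xi_j<r_0-a$.
4. Let $\varpi(\beta)$ be the rejection probability when the cases are redrawn independently, one from each block containing an event, with probabilities proportional to $e^{\beta^\top X_i}$. Discard $\beta$ if its test rejects and $\varpi(\beta)\le\alpha-\delta$.
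5. Return $U_k^{\rm C}(x)=\sup\{f_\theta(x):\theta\in\mathcal Z_{S_1-1},\ \beta\text{ not discarded}\}$, with $\sup\emptyset=0$.

**Proposition 2 (Finite-sample design-conditional validity).** For every fixed design and every $\theta$, the probability that Algorithm 1 returns a band lying below $f_\theta$ somewhere is at most $\alpha$.

*Proof.* Steps 1 and 2 depend only on the block counts. Given those counts, the cases have exactly the law used in Step 4. The true slope is therefore discarded with probability at most $\alpha-\delta$. Exclusion from (3) adds at most $\delta$. ∎

### 2.4 Theoretical properties

**Assumption 1 (Joint limit).** The constants $b>0$, $\tau$, $\varepsilon$, and $\alpha$ are fixed, $p\to\infty$, and $L/\log p\to\infty$. The event count $k=k_p$ satisfies $k\le p^2$.

For fixed $y>0$, let $k_y$ be the positive root of

$$\frac kp+\frac1{b^2+y\sqrt{2p}/k}=\frac p{L^2}.\tag{4}$$

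The left side increases from $0$ to $\infty$, so the root is unique. Since $k_y\le p^2/L^2$, the restriction $k\le p^2$ loses nothing.

#### 2.4.1 Estimability benchmark

**Theorem 1 (Existence of the estimate).** Under Assumption 1, let $k\ge1$. Uniformly on $\Theta(L,b)$, the probability that the maximum likelihood estimate exists at time $S_k$ tends to $1$ if $\liminf 2kL/p>1$, and to $0$ if $\limsup 2kL/p<1$.

This is the logistic counterpart of the Donoho–Tanner threshold for faces of Gaussian polytopes [11]. It serves as the benchmark for the two main results.

#### 2.4.2 Event requirements for certification

**Theorem 2 (Marginal validity).** Under Assumption 1, the following hold.

1. If $k\ge1$ and $\liminf k/k_y>1$, then $\liminf\Pi_{\rm M}(k)\ge\Phi(y-z)$. The band (2) achieves this bound.
2. If $k\ge1$ and $\limsup k/k_y<1$, then $\limsup\Pi_{\rm M}(k)<\Phi(y-z)$.
3. Both $\Pi_{\rm M}(0)$ and $\Pi_{\rm C}(0)$ tend to $1$ if $\liminf 2L/p>1$, and to $\alpha$ if $\limsup 2L/p<1$.

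**Theorem 3 (Design-conditional validity).** Under Assumption 1, let $k\ge1$.

1. If $\limsup 2(k+1)L/p<1$, then $\Pi_{\rm C}(k)\to\alpha$.
2. If $\liminf 2(k+1)L/p>1$ and $\liminf k/k_y>1$, then $\liminf\Pi_{\rm C}(k)\ge\Phi(y-z)$. Algorithm 1 achieves this bound.

Because $\Pi_{\rm C}\le\Pi_{\rm M}$, Theorem 2(2) and Theorem 3(1) show that both conditions in Theorem 3(2) are sharp.

**Remark 2 (Interpretation of the equation).** A typical profile has length $\sqrt p$ and lies about $L$ below the threshold on the log-odds scale. Certification therefore requires locating the slope within radius $L/\sqrt p$. Equation (4) adds two precisions to reach $p/L^2$. The first comes from the case mean. The second comes from an upper confidence limit for $\|\beta\|^2$, which needs only order $\sqrt p$ events to be bounded.

**Remark 3 (Interval width).** The whole-population rule in [12] also bounds a quantile of the risk-interval width. Our lower bounds hold without that requirement. Our bands do not depend on $\tau$ or $\varepsilon$, so applying the upper bounds with smaller values shows that $[0,U(x)]$ meets any fixed width tolerance with the same number of events.

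## 3 Event requirements across rarity regimes

Solving (4) gives Table 1. When $L\sim\lambda\sqrt p$ with $\lambda>b$, the requirement $k_y$ meets the estimability threshold at

$$\lambda_*=\sqrt2\,y+\sqrt{2y^2+b^2}.$$

**Table 1.** First-order event requirements for certification probability $\Phi(y-z)$. In the penultimate row, $1/(2\kappa)$ is not an integer.

| Rarity | Marginal validity | Design-conditional validity | Estimate exists |
|---|---|---|---|
| $\log p\ll L\ll\sqrt p$ | $p^2/L^2$ | same | $p/(2L)$ |
| $L\sim\lambda\sqrt p$, $\lambda<b$ | $(\lambda^{-2}-b^{-2})p$ | same | $p/(2L)$ |
| $L=b\sqrt p$ | $2^{1/4}y^{1/2}b^{-2}p^{3/4}$ | same | $p/(2L)$ |
| $L\sim\lambda\sqrt p$, $b<\lambda\le\lambda_*$ | $y\sqrt{2p}/(\lambda^2-b^2)$ | same | $p/(2L)$ |
| $L\sim\lambda\sqrt p$, $\lambda>\lambda_*$ | $y\sqrt{2p}/(\lambda^2-b^2)$ | $p/(2L)$ | $p/(2L)$ |
| $\sqrt p\ll L\ll p^{3/4}$ | $\sqrt2\,y\,p^{3/2}/L^2$ | $p/(2L)$ | $p/(2L)$ |
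| $p^{3/4}\ll L\ll p$ | $1$ | $p/(2L)$ | $p/(2L)$ |
| $L\sim\kappa p$, $\kappa<1/2$ | $1$ | $\lfloor1/(2\kappa)\rfloor$ | $\lfloor1/(2\kappa)\rfloor+1$ |
| $L\sim\kappa p$, $\kappa>1/2$ | $0$ | $0$ | $1$ |

Below $\lambda_*\sqrt p$, the model is estimable first, and design-conditional validity costs nothing to first order. Above it, marginally valid certification comes first. At $L=p^{4/5}$, for example, one event certifies almost the whole population, whereas the estimate needs about $p^{1/5}/2$ events. Under design-conditional validity the two thresholds agree to first order when $\sqrt p\ll L\ll p$. In the last two rows they differ by exactly one event.

## 4 Discussion

Whether decisions can be certified before the model is estimable depends on what is known about the covariates. With a known covariate law, the lengths of a few case vectors exclude large slopes, and the long run of non-events then bounds the risk of most profiles. On a fixed design, a separating slope explains the outcomes perfectly and cannot be excluded. Once the cases and one new profile can no longer be separated from the non-cases, this difference disappears to first order.

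The results have several limits.

- The event counts assume Gaussian covariates and the joint limit of Assumption 1. Proposition 2 needs neither.
- The reversal occurs at prevalences far below those in the clinical examples of [12]. Table 1 is an asymptotic benchmark and has not been assessed by simulation.
- Errors are controlled over all of $\mathbb R^p$. A short list of target profiles may need fewer events.
- Algorithm 1 establishes attainability, and we do not claim that it is computationally efficient.
- The lower bounds also apply to the stricter decision-targeted criterion of [12] on this target population. The upper bounds do not, because they certify no referrals.

## Appendix A Proofs

Below, "with high probability" means with probability tending to one, uniformly in the true parameter. Positive constants $c,C$ may change between lines. They depend only on the fixed quantities and on the margins in the limit hypotheses. All $o(\cdot)$ bounds are deterministic.

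### A.1 Preliminary bounds

We use two published inequalities. The Gaussian isoperimetric inequality [4] states that $Q(A)\ge q$ implies

$$Q\{x:\operatorname{dist}(x,A)>t\}\le\bar\Phi\{\Phi^{-1}(q)+t\}\qquad(t\ge0).$$

The relative Vapnik–Chervonenkis inequality [5, Theorem 5.1] has the following consequence. Let $N(A)$ count the points of an independent $Q$-sample of size $n$ that fall in $A$. With probability at least $1-p^{-3}$,

$$|N(A)-nQ(A)|\le s\,nQ(A)+C\{\nu\log(2n)+\log p\}/s\tag{A.1}$$

for all $s\in(0,1)$ and all $A$ in a class of VC dimension $\nu$. We apply this to sets defined by at most six strict or weak polynomial inequalities of degree at most two, for which $\nu=O(p^2)$.

Put $n_-=\lfloor e^L/p\rfloor$ and $n_+=\lceil p^3e^L\rceil$. In the *ideal model*, the $Y_i$ are independent Bernoulli$(e^{-L})$ variables. Given them, the covariates are independent, with law $N(\beta,I_p)$ for cases and $Q$ for non-cases.

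**Lemma A.1.** Suppose $\gamma=-L-\|\beta\|^2/2$ and $\|\beta\|^2\le L/2$. The total variation distance between the logistic and ideal laws of the first $n_+$ observations tends to zero uniformly. With high probability, $n_-<S_1\le S_{k+1}\le n_+$.

*Proof.* Let $g(x)=e^{\gamma+\beta^\top x}$. Relative to $Q$, the ideal densities on $Y=1$ and $Y=0$ are $g$ and $1-e^{-L}$. We have

$$(\sqrt g-\sqrt{f_\theta})^2\le g-f_\theta\le g^2,\qquad \bigl(\sqrt{1-f_\theta}-\sqrt{1-e^{-L}}\bigr)^2\le g^2+e^{-2L}.$$

Since $\int g^2dQ=e^{-2L+\|\beta\|^2}$, the squared Hellinger distance for $n_+$ observations is $O(p^3e^{-L/2})=o(1)$. In the ideal model, $\Pr(S_1\le n_-)\le1/p$ and $\Pr(S_{k+1}>n_+)\le(k+1)/p^3$. ∎

We work in the ideal model unless stated otherwise. Let $\xi_0\sim Q$ be a new profile, independent of everything else. Write

$$\Sigma_A=\sum_{j\in A}\xi_j,\qquad \Sigma=\sum_{j=1}^k\xi_j,\qquad \omega=\{k(k+p)\log p\}^{1/2}.$$

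**Lemma A.2.** Let the true slope $\beta_0$ satisfy $\|\beta_0\|\le b$. With high probability, for all $A\subseteq\{0,\dots,k\}$ and $1\le j\le k$,

$$\|\Sigma_A\|\le\sqrt{|A|p}+C|A|\sqrt{\log p},\tag{A.2}$$

$$\begin{gathered}|\xi_j^\top\Sigma-p|\le C\omega,\qquad |\xi_0^\top\Sigma|\le C\omega,\\ |\xi_j^\top\xi_0|\le C\sqrt{p\log p},\qquad \bigl|\|\xi_0\|^2-p\bigr|\le C\sqrt{p\log p}.\end{gathered}\tag{A.3}$$

*Proof.* If $|A|=m$, then $\Sigma_A$ is a vector of norm at most $mb$ plus $\sqrt m\,G$, where $G\sim Q$. The probability that $\|G\|>\sqrt p+\sqrt{8m\log p}$ is at most $p^{-4m}$, and there are at most $p^{3m}$ such sets. This proves (A.2).

Normal and chi-square tail bounds give $\|\xi_j\|^2=p+O(\sqrt{p\log p})$ and $\beta_0^\top\xi_j=O(\sqrt{\log p})$ for all $j\ge0$, as well as $\|\Sigma\|^2\le Ck(k+p)$. For $j\ge1$, given $\xi_j$, the variable $\xi_j^\top(\Sigma-\xi_j)$ is normal with mean $(k-1)\beta_0^\top\xi_j$ and variance $(k-1)\|\xi_j\|^2$. Given the cases, $\xi_0^\top\Sigma$ and $\xi_0^\top\xi_j$ are centered normal with variances $\|\Sigma\|^2$ and $\|\xi_j\|^2$. A union bound gives (A.3). ∎

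Define $t_p$ by $\bar\Phi(t_p)=p^3L/n_-$. Then $t_p\sim\sqrt{2L}$.

**Lemma A.3.** Fix $\tau'\in(0,1)$. With high probability, every halfspace $\{u^\top x\ge t_p\}$ with $\|u\|=1$ contains a non-case among the first $n_-$ observations. Moreover, whenever $\theta\in\mathcal Z_{n_-}$ and $f_\theta(x)\ge\tau'$,

$$\beta^\top x\ge L-C\log p,\qquad \beta^\top x/\|\beta\|>t_p .\tag{A.4}$$

*Proof.* Apply (A.1) with $s=1/2$. Every halfspace $\{u^\top x\ge t\}$ with $t\le t_p$ then contains at least $n_-\bar\Phi(t)/3$ of these points. Taking $t=0$ and $u$ along $\beta$ gives $n_-\operatorname{expit}(\gamma)/6\le\log(1/\delta)$. Hence $\gamma\le-L+C\log p$, which proves the first inequality and shows that $\beta\ne0$. If the second inequality failed, at least $p^3L/3$ of the points would have risk at least $\tau'$, contradicting (3). ∎

### A.2 Estimability, separation, and zero events

**A separating hyperplane.** Take either the $m=k$ cases, or the $m=k+1$ vectors $\xi_0,\dots,\xi_k$, and suppose $\limsup2mL/p<1$. Then $\omega=o(p)$. By (A.3), each of the $m$ vectors has inner product $p\{1+o(1)\}$ with their sum. Let $u$ be the direction of that sum. For some fixed $\eta>0$, each of them satisfies

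$$u^\top\xi_j=\{1+o(1)\}\sqrt{p/m}\ge(1+3\eta)\sqrt{2L}.$$

Put $t=(1+2\eta)\sqrt{2L}$ and $H=\{x:u^\top x\ge t\}$. The non-cases are independent of $u$, and $n_+\bar\Phi(t)\to0$. With high probability, therefore, $H$ contains the $m$ vectors with margin $\eta\sqrt{2L}$ and contains no non-case observed before $S_{k+1}$.

**Proof of Theorem 1.** The estimate exists exactly when no nonzero affine function is nonnegative on all cases and nonpositive on all non-cases [1]. The construction with $m=k$ proves nonexistence.

If $\liminf2kL/p>1$, then (A.2) gives $\|\bar\xi\|<t_p$. By Lemma A.3, in every direction some non-case lies strictly beyond $\bar\xi$. An affine function that is nonnegative on the cases is nonnegative at $\bar\xi$. Unless it vanishes identically, it is therefore positive at some non-case. ∎

**Proof of Theorem 3(1).** Use the construction with $m=k+1$. Let $\mathcal S=\{T<S_{k+1}\}$, and let $\mathcal W$ be the event that $\mathcal C^-\cap H\ne\emptyset$ or $\mathcal C^+\not\subseteq H$.

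Fix $\xi_0$ and data before $S_{k+1}$ for which the separation holds. The model with log-odds $c_\tau+M(u^\top x-t)$ has referral set $H$. On the observed design, it produces the observed outcomes with probability tending to one as $M\to\infty$. Design-conditional validity thus bounds the probability of $\mathcal S\cap\mathcal W$, over the procedure's randomization, by $\alpha$.

On $\mathcal S\setminus\mathcal W$, we have $Q(\mathcal C^+)\le\bar\Phi(t)$, so $Q(\mathcal C^-)\ge(1-\varepsilon)/2$ for large $p$. The separation also gives $\operatorname{dist}(\xi_0,\mathcal C^-)\ge\eta\sqrt{2L}$. Since $\xi_0$ is independent of $\mathcal C^-$, isoperimetry shows that these two inequalities hold together with probability $o(1)$. Hence $\Pr(\mathcal S)\le\alpha+o(1)$. ∎

**Proof of Theorem 2(3).** By (A.4) with $\tau'=\tau/2$, the band $U^0_{n_-}$ certifies the ball $\{\|x\|\le t_p\}$ with high probability. Its $Q$-mass tends to one if $\liminf2L/p>1$.

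Suppose $\limsup2L/p<1$, and take $H$ as above with $k=0$, so that it depends only on $\xi_0$. Let $P_\circ$ be the law with $X_i\sim Q$ and all $Y_i=0$. As $M\to\infty$, the law of the first $n_+$ observations under log-odds $c_\tau+M(u^\top x-t)$ comes within total variation $n_+\bar\Phi(t)=o(1)$ of $P_\circ$. Marginal validity gives $P_\circ(T\le n_+,\mathcal W)\le\alpha+o(1)$. The isoperimetric step above then gives $P_\circ(T\le n_+)\le\alpha+o(1)$. Finally,

$$\Pr{}_\theta(T<S_1)\le P_\circ(T\le n_+)+\Pr{}_\theta(S_1>n_+)\le\alpha+o(1).\qquad∎$$

### A.3 Sensitivity of the event equation

Near $L=b\sqrt p$, the left side of (4) is almost flat in $k$. We therefore track the accuracy needed to locate its root. Put

$$R^2=b^2+\frac{y\sqrt{2p}}k,\qquad \psi(k)=\frac kp+\frac1{R^2},\qquad \Delta=\min\Bigl\{1,\frac kp+\frac{\sqrt p}k\Bigr\}.$$

Differentiation gives $k\psi'(k)=k/p+y\sqrt{2p}/(kR^4)$. Considering $k\le\sqrt p$ and $k>\sqrt p$ separately yields $k\psi'/\psi\ge c\Delta$. Also, $\Delta$ changes by a bounded factor when $k$ does. Integrating and using $\psi(k_y)=p/L^2$, we obtain

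$$\begin{aligned}\sqrt{p/\psi(k)}&\le L(1-c\Delta)&&\text{if }\liminf k/k_y>1,\\ \sqrt{p/\psi(k)}&\ge L(1+c\Delta)&&\text{if }\limsup k/k_y<1.\end{aligned}\tag{A.5}$$

Next, $kR^2\asymp k+\sqrt p$ and $\psi/k=1/p+1/(kR^2)$. Outside $\sqrt p\le k\le p$ we have $\Delta=1$. Inside that range, the weighted arithmetic–geometric mean inequality gives $\Delta\ge p^{-1/4}$ and $\Delta\ge p^{1/8}k^{-1/2}$. Consequently,

$$\Delta\ge p^{-1/4},\qquad \frac{\sqrt p}{kR^2}=O(\Delta),\qquad \sqrt{\frac{\psi\log p}k}=o(\Delta).\tag{A.6}$$

Finally,

$$p/L^2\le C\psi(k)\quad\Longrightarrow\quad\log p=o(\Delta L).\tag{A.7}$$

For $k\ge p$, this is Assumption 1. For $k<p$, the function $\psi$ is bounded, so $L\ge c\sqrt p$ and (A.6) applies.

### A.4 Sufficiency under marginal validity

**Proof of Theorem 2(1).** Write $\sqrt k\,\bar\xi=\sqrt k\,\beta_0+G$ with $G\sim Q$, and let

$$\mathcal E=\{\|G\|^2\le p+(y-z)\sqrt{2p},\ \ |\beta_0^\top G|\le\sqrt{\log p}\}.$$

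Then $\Pr(\mathcal E)\to\Phi(y-z)$. We have $q_-=p-\{z+o(1)\}\sqrt{2p}$ and $q_+=p+O(\sqrt{p\log p})$. On $\mathcal E$, (A.6) gives

$$k\|\bar\xi\|^2-q_-\le kb^2+2\sqrt{k\log p}+\{y+o(1)\}\sqrt{2p}=kR^2\{1+o(\Delta)\}.\tag{A.8}$$

The function $B_k$ is increasing, $pR^2/(kR^2+p)=1/\psi$, and $a/\sqrt k=o(\Delta\psi^{-1/2})$. Thus (A.3), (A.5), and (A.6) show that

$$D^2\le kR^2\{1+o(\Delta)\}\quad\Longrightarrow\quad B_k(D)\|\xi_0\|\le L(1-c\Delta).\tag{A.9}$$

Since $p\le\psi L^2$, (A.6) and (A.7) also give

$$\omega/k\le\sqrt{\log p}+L\sqrt{\psi\log p/k}=o(\Delta L).\tag{A.10}$$

Hence $|\bar\xi^\top\xi_0|=o(\Delta L)$. The logarithm of the prefactor in (2) is at most $-L+C\log p$. On $\mathcal E$, outside an event of vanishing probability, we conclude that $\log U_k(\xi_0)\le-c\Delta L\to-\infty$.

Therefore $\mathrm E\{\mathbf 1_{\mathcal E}\,Q(U_k\ge\tau)\}\to0$. By Markov's inequality, the procedure stops at $S_k$ with probability at least $\Pr(\mathcal E)-o(1)$. ∎

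### A.5 Necessity for every sequential procedure

**Proof of Theorem 2(2).** For $0<y'<y$, equation (4) gives $k_{y'}\ge(y'/y)k_y$. It suffices to prove the weak inequality, since we can then apply it with $y'$ slightly below $y$.

By monotonicity we may take $k=\lfloor(1-c)k_y\rfloor\ge1$. Since $\psi(k)/k$ decreases, $p/L^2\le C\psi(k)$. We also have

$$R^2=o(\Delta L).\tag{A.11}$$

For $k\ge\sqrt p$, this follows from (A.7) because $R$ is bounded. For $k<\sqrt p$, we have $\Delta=1$, $R\le Cp^{1/4}$, and $\psi\le C/R^2$. The last bound gives $L\ge cR\sqrt p$, and (A.11) follows.

**Two priors.** Put $R_0=b(1-p^{-1/3})$ and $R_1^2=R_0^2+y\sqrt{2p}/k$. Let $M_i$ be the ideal model with $\beta\sim N(0,R_i^2I_p/p)$, and set $\gamma=-L-\|\beta\|^2/2$. With high probability, $\|\beta\|\le b$ under $M_0$ and $\|\beta\|\le2R$ under $M_1$. Lemma A.1 applies in both cases.

For a marginally valid procedure, write $\mathcal S=\{T<S_{k+1}\}$. Then

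$$\inf_{\Theta(L,b)}\Pr{}_\theta(\mathcal S)\le M_0(\mathcal S)+o(1),\qquad M_1(\mathcal S,\text{ error})\le\alpha+o(1).$$

**Correct certification is unlikely under $M_1$.** Given the data before $S_{k+1}$ and the randomization, $\beta$ has law $N(\mu,\sigma^2I_p)$. Here $\sigma^{-2}=k+p/R_1^2$ and $\mathrm E\|\mu\|^2\le R^2$. Since $R_1^2=R^2\{1-O(p^{-1/3})\}$, (A.5) and (A.6) give

$$\sigma p\ge L(1+c\Delta).\tag{A.12}$$

Suppose the procedure stops without error and $\|\beta\|\le2R$. Markov's inequality gives $Q(\mathcal C^+)\le e^{-L-c_\tau}$, so $Q(\mathcal C^-)\ge(1-\varepsilon)/2$. Moreover, $\beta$ lies in the closed set

$$K=\Bigl\{v:\sup_{x\in\mathcal C^-}v^\top x\le L+c_\tau+2R^2\Bigr\}.$$

Fix $\eta>0$. Suppose that $Q(\mathcal C^-)\ge(1-\varepsilon)/2$, that $\|\mu\|\le R/\eta$, and that $K$ has posterior mass at least $\eta$. By isoperimetry and normal tail bounds, there is a constant $t=t(\eta,\varepsilon)$ such that each of the conditions

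$$\operatorname{dist}(\mu+\sigma x,K)\le\sigma t,\qquad \|x\|\ge\sqrt p-t,\qquad \mu^\top x\ge-t\|\mu\|$$

fails on a set of $Q$-mass less than $(1-\varepsilon)/6$. Some $x\in\mathcal C^-$ therefore satisfies all three. Taking $v\in K$ nearest to $\mu+\sigma x$ gives

$$L+c_\tau+2R^2\ge v^\top x\ge\mu^\top x+\sigma\|x\|(\|x\|-t)\ge\sigma(\sqrt p-2t)^2-tR/\eta .$$

For large $p$, this contradicts (A.11) and (A.12). Hence $M_1(\mathcal S,\text{ no error})\le\eta+\eta^2+o(1)$. As $\eta$ is arbitrary, $M_1(\mathcal S)\le\alpha+o(1)$.

**Comparison of the priors.** For the data before $S_{k+1}$, the statistic $\sqrt k\,\bar\xi$ is sufficient. Under $M_i$ it has law $N(0,v_iI_p)$, where $v_i=1+kR_i^2/p$ and $1<v_1/v_0\le1+y\sqrt{2/p}$. By the Neyman–Pearson lemma,

$$M_0(\mathcal S)\le\Pr\Bigl[\chi_p^2\le\frac{v_1}{v_0}\bigl\{p-(z+o(1))\sqrt{2p}\bigr\}\Bigr]\le\Phi(y-z)+o(1).\qquad∎$$

### A.6 Sufficiency under design-conditional validity

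**Proof of Theorem 3(2).** Blocks beginning before $n_+$ have size at most $Ce^L/p^3$. Each gap between events is that short with probability $O(p^{-3})$. With high probability, the first $k+1$ events therefore occupy different blocks. Also $h\ge n_-/(2p^6)$, so $\ell=L-O(\log p)$. Algorithm 1 then returns a band before $S_{k+1}$.

If $L>p$, the bound $U_k^{\rm C}\le U^0_{n_-}$ and Lemma A.3 already prove the result. We may thus assume $L\le p$.

**Step 1: every rejected slope is discarded.** Condition on the outcomes. Let $\mathcal B$ be the class of sets defined by at most four polynomial inequalities of degree at most two. This class is translation invariant. For $\beta=ru$ with $r\le r_0$ and $E\in\mathcal B$, put

$$g(x)=e^{\beta^\top x-r^2/2}\,\mathbf 1\{x\text{ is light},\ x\in E\}.$$

Then $0\le g\le e^\ell=h/p^{12}$ and $\int g\,dQ\le1$. The upper level sets of $g$ are defined by at most six inequalities.

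Apply (A.1) with $s=p^{-4}$ to the non-cases in each of the $k$ blocks containing a case, and integrate over the level sets. The case itself contributes at most $e^\ell$. With high probability, uniformly in $\beta$, $E$, and these blocks, whose sizes $h_j$ are at least $h$,

$$\Bigl|\frac1{h_j}\sum_{i\in\text{block }j}g(X_i)-\int g\,dQ\Bigr|\le Cp^{-4}+\frac{Cp^7e^\ell}{h}\le Cp^{-4}.$$

The integral is the $N(\beta,I_p)$-probability of the light part of $E$. A heavy point satisfies

$$u^\top x\ge\ell/r+r/2\ge\sqrt{2\ell}\ge r+a,\tag{A.13}$$

so the heavy points have $N(\beta,I_p)$-probability at most $p^{-4}$. Dividing by the same estimate with $E=\mathbb R^p$, we find that a redrawn case, conditioned to be light, has a law within $Cp^{-4}$ of $N(\beta,I_p)$ uniformly on $\mathcal B$.

Now condition on which redrawn cases are light. They remain independent, and (1) says that their sum lies in a member of $\mathcal B$. Replacing them one at a time by normal vectors gives

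$$\varpi(\beta)\le\alpha-2\delta+Ckp^{-4}\le\alpha-\delta .$$

For $r>r_0$, monotone likelihood ratio shows that the probability of drawing a point with $u^\top x<r_0-a$ is at most its value at $r_0$. Such points are light at $r_0$, so this probability is at most $\bar\Phi(a)+Cp^{-4}$. Again $\varpi(\beta)\le\alpha-\delta$.

**Step 2: a surviving slope leaves many light cases.** Work on the event $\mathcal E$ of Section A.4 and the high-probability events above. Suppose $U_k^{\rm C}(\xi_0)\ge\tau$. Then some $\theta\in\mathcal Z_{n_-}$ has $f_\theta(\xi_0)\ge\tau/2$, and its slope $\beta=ru$ passes its test. We derive a contradiction.

Let $A$ index the heavy cases if $r\le r_0$, and all cases if $r>r_0$. Put $m=|A|$ and $k'=k-m$. By (A.4), (A.13), and the test, every $j\in A\cup\{0\}$ has $u^\top\xi_j\ge\{1-o(1)\}\sqrt{2L}$. Summing and using (A.2) gives

$$m+1\le\{1+o(1)\}\frac p{2L}\le(1-c)(k+1).$$

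Thus $k'\ge ck$, which forces $r\le r_0$, and $m\log p\le p$. Each heavy case has $\beta^\top\xi_j\ge\ell$, so $m\ell\le r\|\Sigma_A\|\le Cr\sqrt{mp}$. Therefore

$$m\le Cr^2p/L^2 .\tag{A.14}$$

**Step 3: removing the heavy cases has negligible effect.** We have the identity

$$\|\Sigma-\Sigma_A\|^2-k'p=(\|\Sigma\|^2-kp)-2\sum_{j\in A}(\xi_j^\top\Sigma-p)+(\|\Sigma_A\|^2-mp).$$

By (A.2) and (A.3), the last two terms total at most $Cm\omega$. Let $D'$ be the quantity in Lemma 2 for the light cases, and put $\zeta=p\omega/(kL)^2$. Adding $k'(p-q_-)\le k(p-q_-)$ and using (A.8) and (A.14), we get

$$k'D'^2\le k^2\bigl[R^2\{1+o(\Delta)\}+C\zeta r^2\bigr].\tag{A.15}$$

We check that $\zeta=o(\Delta)$ in three ranges.

- If $k\le\sqrt p$, the hypothesis gives $kL\ge p/4$, so $\zeta\le C\sqrt{\log p/L}$.
- If $\sqrt p<k\le p$, then $p/L^2\le\psi\le C$, so $\zeta\le C(\sqrt p/k)\sqrt{\log p/k}$.
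- If $k>p$, then $p/L^2\le Ck/p$, so $\zeta\le C\sqrt{\log p}/p$.

Lemma 2 and (A.15) now give $r^2\le C(R^2+\zeta r^2)$, and hence $r\le CR$. Returning to (A.14), and using $kR^2\le C\omega$ and $p/L^2\le\psi$, we obtain

$$m/k\le C\zeta=o(\Delta),\qquad m\le CR^2\psi\le C(1+k/p).$$

It follows that $k'=k\{1-o(\Delta)\}$ and $D'^2\le kR^2\{1+o(\Delta)\}$. By (A.9), $B_{k'}(D')\|\xi_0\|\le L(1-c\Delta)$. By (A.3) and (A.10), the mean $\bar\xi'$ of the light cases satisfies

$$|\xi_0^\top\bar\xi'|\le C(\omega+m\sqrt{p\log p})/k\le C\omega/k=o(\Delta L).$$

Lemma 2 yields $\beta^\top\xi_0\le L(1-c\Delta)$. This contradicts (A.4), in view of (A.7).

Thus $\mathrm E\{\mathbf 1_{\mathcal E}\,Q(U_k^{\rm C}\ge\tau)\}\to0$, where we set $U_k^{\rm C}=1$ if no band is returned. Markov's inequality completes the proof as in Section A.4. ∎
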